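# The cost of averaging in a decomposition method for dual block-angular linear programs

Claude

*Autonomous unpublished manuscript*

We study the worst-case behaviour of Kiwiel's decomposition method, whose trial point is the mean of the solutions of several subproblems. We give linear programs with two blocks, five linking variables, $O(q)$ constraints and $O(q)$-bit data on which it makes $2^q$ consecutive null steps, even if no cut is ever dropped. On the same programs it stops within four iterations if the mean is replaced by one of the two solutions. We also consider three blocks with bounded Lipschitz constants, a fixed descent parameter below one, and unlimited storage. For $N$ linking variables and tolerance $\varepsilon$, the longest series of null steps then lies between two powers of $1/\varepsilon$ whose exponents are $1-2^{-\Theta(N)}$.

## 1. Introduction

We are concerned with the linear program

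$$\text{minimize }\sum_{i=1}^n\langle c^i,z^i\rangle\quad\text{subject to}\quad A_iz^i+B_ix\le b^i,\quad i=1,\dots,n, \tag{1.1}$$

whose blocks are linked by $x\in R^N$. Eliminating the $z^i$ leaves the problem of minimizing $f=f_1+\dots+f_n$, where

$$f_i(x)=\min\{\langle c^i,z^i\rangle: A_iz^i\le b^i-B_ix\}. \tag{1.2}$$

We assume that these convex polyhedral functions are finite.

Kiwiel [6, 7] proposed a method that solves $n$ proximal subproblems per iteration. The $i$-th contains $f_i$ exactly and represents the other blocks by cuts. New cuts are computed at the mean of the $n$ solutions. Theorem 3.1 of [6] establishes finite termination with at most $N+2$ cuts per subproblem, for descent parameter $m=1$, but gives no iteration bound. The method is intended for large blocks and small $N$. One might therefore hope for a polynomial bound when $N$ and $n$ are fixed, at least if the limit on storage is given up.

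We show that there is no such bound, already for $n=2$ and $N=5$. In our example a single exact proximal step solves the problem, and the delay is caused by averaging. At the mean of the two solutions, each block returns a cut which hardly moves the other block's solution. The effect persists even if one solution receives only the weight $2^{-q}$, and it disappears when that weight is zero.

We then determine how much unlimited storage can help. Suppose that the Lipschitz constants of the $f_i$ sum to at most one, that $m<1$ is fixed, and that the stopping tolerance is $\varepsilon$. A series of null steps always has length $O(1/\varepsilon)$. If all cuts are kept, then for fixed $N$ and $n$ the exponent drops to at most $1-1/(8^{N+1}+1)$. For $n=3$ and $N\ge11$ it is at least $1-5\cdot2^{-N/8}$. Thus keeping all cuts ceases to improve the order $1/\varepsilon$ when $N$ reaches the order $\log\log(1/\varepsilon)$.

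The closest earlier results concern methods with one subproblem. Null step estimates of order $1/\varepsilon$ are standard [4, 8], and our dimension-free bound adapts their proof. This order is attained for a regularized cutting plane method in [12], by means of orthogonal cuts, so that the dimension grows in proportion to the number of iterations. The exponential examples for Kelley's method [11, Section 3.3] and for Wolfe's method [3, 5] also need a growing dimension. Linear rates are known with constants depending on the geometry or the number of the pieces [9, 13]. We know of no previous lower bounds for the method of [6].

Section 2 recalls the method, and Section 3 gives the exponential example. Upper and lower bounds in terms of $\varepsilon$ follow in Sections 4 and 5. We write $|\cdot|$ for the Euclidean norm. Auxiliary symbols are local to each section.

## 2. The method

Given points $y^j$ and subgradients $g_l^j\in\partial f_l(y^j)$, the $j$-th cut of subproblem $i$ is

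$$\ell_i^j(x)=\sum_{l\ne i}\big[f_l(y^j)+\langle g_l^j,x-y^j\rangle\big].$$

We state the method of [6] with a more general storage rule.

**ALGORITHM 2.1.**

STEP 0. Choose $x^1\in R^N$, $\varepsilon\ge0$ and $m\in(0,1]$. Put $y^1=x^1$, $J_i^1=\{1\}$ for all $i$, and $k=1$.

STEP 1. For each $i$, let $(y_i^k,u_i^k)$ solve

$$\text{minimize } f_i(y)+u+\tfrac12|y-x^k|^2\quad\text{subject to}\quad \ell_i^j(y)\le u,\quad j\in J_i^k. \tag{2.1}$$

Let $\hat J_i^k$ index the cuts with nonzero multipliers. Put $v_i^k=f_i(y_i^k)+u_i^k-f(x^k)$ and

$$(y^{k+1},v^k)=\frac1n\sum_{i=1}^n(y_i^k,v_i^k). \tag{2.2}$$

STEP 2. Stop if $\max_i v_i^k\ge-\varepsilon$.

STEP 3. If $f(y^{k+1})\le f(x^k)+mv^k$, make a *serious step* $x^{k+1}=y^{k+1}$. Otherwise make a *null step* $x^{k+1}=x^k$.

STEP 4. Choose sets with $\hat J_i^k\cup\{k+1\}\subset J_i^{k+1}\subset J_i^k\cup\{k+1\}$, and repeat from Step 1 with $k+1$ in place of $k$.

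The smallest choice in Step 4 is that of [6]. We call the largest one *unlimited storage*. Our lower bounds hold for all choices in Step 4 and for all choices of subgradients.

We shall use the optimality conditions for (2.1). A point $y$ is the solution if and only if

$$x^k-y\in\partial f_i(y)+\nabla\tilde\ell \tag{2.3}$$

for some convex combination $\tilde\ell$ of the cuts that are active (maximal) at $y$. The multipliers are the coefficients of such a combination. Hence deleting the cuts outside $\hat J_i^k$ changes neither the solution nor the optimal value. Since the model in (2.1) minorizes $f$, we have $v_i^k\le0$, with equality only if $x^k$ minimizes $f$.

## 3. An exponential example

Let $q\ge3$ be an integer, and put

$$K=2^q,\qquad \nu=K^{-3},\qquad \mu=K^{-8},\qquad M=K^{12}.$$

For $x=(b_0,a_1,a_2,b_1,b_2)\in R^5$ put $a_0=1-b_0$. We identify $x$ with the pair $(a,b)$, where $a=(a_0,a_1,a_2)$ and $b=(b_0,b_1,b_2)$. Exchanging $a$ and $b$ is an isometry of $R^5$. A prime on a function will denote its composition with this exchange.

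With $s(a)=a_0+a_1+a_2$, define

$$\begin{aligned}
\theta&=\nu s(a)+\mu s(b)-\tfrac12,\\
\lambda_r&=\mu s(b)+(r+\tfrac12)b_0-b_1+K(2ra_1-r^2a_0-a_2),\qquad r=0,\dots,K-1,\\
\phi&=\max\{0,\,-b_0,\,-b_1,\,-b_2,\,-a_1-b_0,\,\theta,\,\lambda_0,\dots,\lambda_{K-1}\}.
\end{aligned}$$

The two blocks are $f_1=M\phi$ and $f_2=M\phi'$. Let $A=1/(2\nu+2\mu)-3/2$, so that $K^3/4\le A\le K^3/2-1$. Define $x^*$ by $a=b=(\frac12,1,A)$, and the starting point $x^1$ by $a=b=(\frac12,2,A+1)$.

To isolate the role of averaging, we allow (2.2) to be replaced by

$$(y^{k+1},v^k)=\omega_k(y_1^k,v_1^k)+(1-\omega_k)(y_2^k,v_2^k).$$

The original method has $\omega_k=1/2$.

**THEOREM 3.1.** *Let $\varepsilon=0$ and $m\in(0,1]$.*

(a) *Each $f_i$ has a representation (1.2) with $q+1$ variables, $2q+7$ constraints and rational data of $O(q)$ bits each. The point $x^*$ minimizes both $f$ and $f+\frac12|\cdot-x^1|^2$, and $|x^1-x^*|=2$.*

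(b) *If $2^{-q}\le\omega_k\le1-2^{-q}$ for all $k$, then the first $2^q$ iterations are null steps, and all their trial points have larger objective values than $x^1$.*

(c) *If $\omega_k=1$ for all $k$, then the method stops at a minimizer of $f$ within four iterations.*

Proof. (i) We obtain the representation by the reflection device used for cyclic polygons in [2]. We have $\lambda_r=\lambda_0+rU-r^2V$, where $U=b_0+2Ka_1$ and $V=Ka_0$. Let

$$G_j(U,V)=\max\{rU-r^2V:r=0,\dots,2^j-1\},$$

and put $c=2^j-1$. For $0\le r<2^{j-1}$, the terms with indices $r$ and $c-r$ are the values of $cz+r(U-2z)-r^2V$ at $z=0$ and at $z=U-cV$. This expression increases with $z$. Therefore

$$G_j(U,V)=\min\{cz+G_{j-1}(U-2z,V):z\ge0,\ z\ge U-cV\},\qquad G_0=0.$$

Thus $G_q$ needs $q$ variables and $2q$ constraints. One more variable and seven more constraints give $\phi$.

At $x^1$ and $x^*$ all pieces of $\phi$ other than $0$ and $\theta$ are negative, while $\theta(x^*)=0$ and $\theta(x^1)=2(\nu+\mu)$. Hence

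$$f(x^*)=0=\min f,\qquad 0<f(x^1)<M/2,$$

and the first cuts of subproblems 1 and 2 are $M\theta'$ and $M\theta$. Moreover,

$$\nabla\theta+\nabla\theta'=(\nu+\mu)(x^1-x^*),\qquad M(\nu+\mu)>1. \tag{3.1}$$

So $x^1-x^*\in\partial f(x^*)$, and (a) follows.

(ii) Put $p_t=(1,t,t^2)$ for $t=0,\dots,K-1$, and $p_K=(1,K,K^2-1)$. Suppose that subproblem 1 has centre $x^1$ and contains $M\theta'$. Suppose also that its other cuts have the form $M\lambda'_r$ with $r<t$, and that they include $M\lambda'_{t-1}$ if $t\ge1$. We claim that its solution is $y=(p_t,0)$, and that $M\theta'$ has a positive multiplier.

Let $\bar r=\min\{t,K-1\}$. Direct substitution gives $\phi(y)=0$. The active pieces of $\phi$ are $0$, the three $-b_j$, $\lambda_{\bar r}$ and, only if $t=0$, $-a_1-b_0$. Also

$$\lambda'_r(y)-\theta'(y)=r+1-t,$$

so the active cuts are $M\theta'$ and, if $t\ge1$, $M\lambda'_{t-1}$.

Let $\zeta=\lambda'_{t-1}-\theta'$ if $t\ge1$, and $\zeta=-a_1-b_0$ if $t=0$. With $e=(y-x^1)/M$, condition (2.3) leads to the system

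$$\nabla\theta'+e+\alpha\nabla\zeta+\beta\nabla\lambda_{\bar r}=\sum_{j=0}^2\gamma_j\nabla b_j .$$

The entries of $e$ have modulus at most $K^{-9}\le\mu/2$. Those of $\nabla\zeta$ and $\nabla\lambda_{\bar r}$ have modulus at most $K^3$. The equations for the coordinates $a_2$ and $a_1$ read

$$K\beta=\mu+e_{a_2},\qquad \alpha=\mu+e_{a_1}+2\bar rK\beta,$$

whence $0<\beta\le\mu$ and $0<\alpha\le3K\mu$. The remaining equations determine the $\gamma_j$, and give

$$|\gamma_j-\nu|\le\tfrac32\mu+(3K+1)K^3\mu\le\nu/2 .$$

The five unknowns are therefore unique and positive, with sum below one. Assigning the remaining weights to the piece $0$ and the cut $M\theta'$ verifies (2.3). The multiplier of $M\theta'$ is $1-\alpha$ if $t\ge1$, and $1$ if $t=0$. This proves the claim. By symmetry, the corresponding statement holds for subproblem 2.

(iii) We prove (b) by induction. Suppose that (ii) applies to both subproblems at iteration $k=t+1\le K$, as it does for $k=1$. With $\omega=\omega_k$, the trial point is $(\omega p_t,(1-\omega)p_t)$. There

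$$\lambda_r=(1-\omega)\big(\mu s(p_t)+\tfrac12+r-t\big)-\omega K(r-t)^2,$$

and the other pieces of $\phi$ are nonpositive. Since $\omega K\ge1>1-\omega$, the only maximal piece is $\lambda_t$, and its value exceeds $(1-\omega)/2$. Likewise, $\lambda_t'$ is the only maximal piece of $\phi'$, and its value exceeds $\omega/2$.

Thus $f(y^{k+1})>M/2>f(x^1)$, and the step is null. The new cuts are $M\lambda'_t$ and $M\lambda_t$, and the first cuts are retained. Hence (ii) applies at the next iteration with $t+1$.

(iv) Let $\omega_k=1$ for all $k$. At the first trial point $(p_0,0)$, the only maximal piece of $\phi'$ is $\lambda'_{K-1}$, and the step is null. By (ii), the second trial point is $(p_K,0)$. There $f=0$, and the only maximal piece of $\phi'$ is $0$. So subproblem 1 acquires the zero cut. If this step is serious, then $v_1^3=0$ and the method stops.

Otherwise the third model of subproblem 1 agrees with $f$ near $x^*$. Its solution is then $x^*$, and the step is serious. As $\nabla\theta$ and $\nabla\theta'$ are independent, (3.1) shows that the zero cut has multiplier $1-1/(M(\nu+\mu))>0$. It is retained, and $v_1^4=0$. ■

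The weights in (b) may be chosen adaptively. Observe also that each $f_i$ is defined by $K+6$ affine functions, of which the method generates at least $K+1$.

## 4. Upper bounds

We call a problem *normalized* if the Lipschitz constants of the $f_i$ sum to at most one. A *series* is a maximal sequence of consecutive null steps.

The effect of the dimension comes from the following lemma. Its proof integrates support functions of nested convex hulls, an idea used in [10] to bound the length of descent curves.

**LEMMA 4.1.** *Let $z_k,c_k\in R^d$ and $w_k\in R$, $k=1,\dots,K$, satisfy $|c_k|\le1$ and*

$$\langle c_k,z_j-z_k\rangle\ge1,\qquad |z_j-z_k|^2\le w_j-w_k\qquad\text{for } k<j.$$

*If $w_K-w_1\le\omega K$, where $\omega\ge1$, then $K\le(16^d\,d!\,\omega)^{8^d}$.*

Proof. We use induction on $d$. For $d=0$ we must have $K=1$. Let $d\ge1$, and put

$$\Omega=16^d d!\,\omega,\qquad T_l=\lfloor\Omega^{8^l}\rfloor+1,\qquad D_l=(4d\omega T_l)^{1/2},\qquad l=0,\dots,d-1.$$

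We may suppose that $K\ge4(T_{d-1}+1)$, since otherwise $K\le12\,\Omega^{8^{d-1}}\le\Omega^{8^d}$.

(i) Call $k$ *good* if $T_{d-1}<k<K$ and $w_k-w_{k-T_l}\le D_l^2$ for all $l$. For each $l$ we have

$$\sum_{k>T_l}(w_k-w_{k-T_l})\le T_l\,\omega K,$$

so the $l$-th inequality fails for at most $K/(4d)$ indices. Hence at least $K/2$ indices are good.

(ii) Let $k$ be good, and let $V$ be a subspace of dimension $l<d$. Then some $c_i$ with $k-T_l\le i<k$ is at distance at least $1/(2D_l)$ from $V$.

Indeed, the corresponding points $z_i$ have diameter at most $D_l$. If the assertion failed and $P$ were the orthogonal projection onto $V$, the $T_l$ triples $(2Pz_i,Pc_i,4w_i)$ would satisfy the hypotheses in $V$, with $16d\omega$ in place of $\omega$. Induction would give $T_l\le\Omega^{8^l}$, which is false.

(iii) For a good $k$, use (ii) to choose $i_0,\dots,i_{d-1}$ successively, taking for $V$ the span of the vectors already chosen. The parallelotope

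$$\Pi_k=\Big\{c_k+\sum_lt_lc_{i_l}:0\le t_l\le\frac1{2dD_l}\Big\}$$

lies in the ball $B=\{c:|c|\le2\}$ and has volume at least $\prod_l(4dD_l^2)^{-1}$. For $j>k$,

$$\langle c_{i_l},z_j-z_k\rangle\ge\langle c_{i_l},z_j-z_{i_l}\rangle-|z_k-z_{i_l}|\ge-D_l.$$

Hence $\langle c,z_j-z_k\rangle\ge1/2$ for all $c\in\Pi_k$ and $j>k$.

The functions $\psi_k(c)=\min_{j\ge k}\langle c,z_j\rangle$ are nondecreasing in $k$. We have shown that $\psi_{k+1}-\psi_k\ge1/2$ on $\Pi_k$ for good $k$, whereas $\psi_K-\psi_1\le2\sqrt{\omega K}$ on $B$. Integration over $B$, whose volume is at most $4^d$, yields

$$\frac K4\prod_l(16d^2\omega T_l)^{-1}\le2\cdot4^d\sqrt{\omega K}.$$

Since $8\sqrt\omega\le\Omega$, $128d^2\omega\le\Omega^2$ and $T_l\le2\Omega^{8^l}$, we obtain

$$\sqrt K\le\Omega^{1+2d+(8^d-1)/7}\le\Omega^{8^d/2}.\qquad■$$

**THEOREM 4.2.** *Apply Algorithm 2.1 to a normalized problem with $m<1$ and $0<\varepsilon\le1$, and put $e=(1-m)\varepsilon$. Then every series has length at most $60/e$. With unlimited storage, its length is also at most*

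$$200\,n^2\,16^{N+1}(N+1)!\;(1/e)^{1-\beta},\qquad \beta=\frac1{8^{N+1}+1}. \tag{4.1}$$

Proof. (i) Consider a series with centre $x$. Let $W_i^k$ be the optimal value of (2.1), and put

$$W^*=\min_y\{f(y)+\tfrac12|y-x|^2\},\qquad \Delta^k=W^*-\frac1n\sum_iW_i^k,\qquad \rho^k=\max\{\Delta^k,e\}.$$

The cut computed at $x$ is present when the series begins, and $W_i^k$ does not decrease after a null step. Therefore

$$f(x)-\tfrac12\le W_i^k\le W^*\le f(x).$$

Also $|y_i^k-x|\le1$ by (2.3).

Let $\delta_i^k=\ell_i^{k+1}(y_i^k)-u_i^k$. The function $f_i+\ell_i^{k+1}$ majorizes the linearization of $f$ at $y^{k+1}$. Evaluating at $y_i^k$ and averaging gives

$$\frac1n\sum_i\delta_i^k\ge f(y^{k+1})-f(x)-v^k\ge\rho^k. \tag{4.2}$$

Here the middle term exceeds $e$ by Steps 2 and 3. It is at least $\Delta^k$ because

$$W^*\le f(y^{k+1})+\tfrac12|y^{k+1}-x|^2,\qquad \frac1n\sum_iW_i^k\ge f(x)+v^k+\tfrac12|y^{k+1}-x|^2.$$

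(ii) Let $k$ belong to the series, and let $j=k+1$. With unlimited storage, $j$ may also be any later iteration of the series. Strong convexity gives

$$|y_i^j-y_i^k|^2\le2(W_i^j-W_i^k).$$

From $u_i^k=W_i^k-f_i(y_i^k)-\frac12|y_i^k-x|^2$ we get

$$|u_i^j-u_i^k|\le W_i^j-W_i^k+2|y_i^j-y_i^k|.$$

Put $z_i^k=(y_i^k,u_i^k)$ and $c_i^k=(-\nabla\ell_i^{k+1},1)/\sqrt2$, so that $|c_i^k|\le1$. Using $W_i^j-W_i^k\le1/2$ and $u_i^j\ge\ell_i^{k+1}(y_i^j)$, we find

$$|z_i^j-z_i^k|^2\le15(W_i^j-W_i^k),\qquad \langle c_i^k,z_i^j-z_i^k\rangle\ge\delta_i^k/\sqrt2. \tag{4.3}$$

In particular, $W_i^{k+1}-W_i^k\ge\max\{\delta_i^k,0\}^2/30$. By (4.2) and convexity,

$$\Delta^{k+1}\le\Delta^k-(\rho^k)^2/30.$$

While $\Delta^k>e$, its reciprocal starts from at least $2$ and grows by at least $1/30$ per step. Afterwards $\Delta^k$ falls by at least $e^2/30$ per step. Each phase thus has at most $30/e$ steps.

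(iii) Suppose that storage is unlimited. By (4.2), each $k$ in the series can be assigned to a class $(i,\rho)$, with $\rho\in\{e,2e,4e,\dots\}$ and $\rho\le1$, so that

$$\rho\le\rho^k<2\rho,\qquad\delta_i^k\ge\rho.$$

Consider a nonempty class with $K$ members. By (4.3), its triples

$$(\sqrt2z_i^k/\rho,\ c_i^k,\ 30W_i^k/\rho^2)$$

satisfy the displayed hypotheses of Lemma 4.1 with $d=N+1$. Since $W^*-W_i^k\le n\Delta^k\le2n\rho$, the last component increases by at most $60n/\rho$ in total. It increases by at least one between members, so $\omega=61n/(\rho K)\ge1$ is admissible. The lemma gives

$$K\le61n\,16^dd!\,\rho^{\beta-1}.$$

Summing over $i$ and over the geometric sequence of values $\rho$ proves (4.1). ■

## 5. Lower bounds

We first construct points that are nearly extremal for Lemma 4.1. We wind the Hilbert curve around circles of rapidly growing radii. The use of separate coordinates for different scales is familiar from Assouad's embedding theorem [1].

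**LEMMA 5.1.** *Let $l,K\ge1$ be integers, and let $G=K^{2^{-l}}$. There are points $P_1=0,P_2,\dots,P_{K+1}$ and unit vectors $\xi_k$ in $R^{4l}$ such that, for $j\ne k$,*

$$1\le|P_j-P_k|^2\le49|j-k|,\qquad \langle\xi_k,P_j-P_k\rangle\le-\frac1{48G}.$$

Proof. Put $r_i=4^iG^{2^i-1}$ for $i=0,\dots,l$. Define $U,E:R\to(R^2)^l$ by

$$U_i(t)=2^{-i}\big(\cos(t/r_i),\sin(t/r_i)\big),\qquad E_i(t)=r_iU_i(t),\qquad i=1,\dots,l.$$

With $\tau=|t-t'|$, we have

$$\begin{aligned}
|E(t)-E(t')|^2&=2\sum_i4^{-i}r_i^2\big(1-\cos(\tau/r_i)\big)\le\tau^2/3,\\
\langle U(t),E(t)-E(t')\rangle&=\sum_i4^{-i}r_i\big(1-\cos(\tau/r_i)\big).
\end{aligned}$$

If $1\le\tau\le r_l$, choose $i$ with $r_{i-1}\le\tau\le r_i$, and use $1-\cos s\ge s^2/3$ on $[0,1]$. The first expression is then at least $\frac23 4^{-i}r_{i-1}^2\ge1/6$. The second is at least $4^{-i}r_{i-1}^2/(3r_i)=1/(48G)$.

Take the smallest square grid with at least $K+1$ points whose side is a power of two. Its side is at most $2\sqrt K\le r_l$. List its points $H_k=(t_k,t'_k)$ in Hilbert order. In this order, successive groups of $4^s$ points fill adjacent squares of side $2^s$. Taking the least $s\ge0$ with $4^s\ge|j-k|$ gives

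$$|H_j-H_k|^2\le5\cdot4^s\le20|j-k|.$$

Let $P_k=\sqrt6\,(E(t_k),E(t_k'))$, translated so that $P_1=0$. Let $\xi_k$ be the normalization of $(U(t_k),U(t'_k))$, a vector of norm below one. The preceding estimates prove the lemma. ■

In the next construction the first two subproblems take turns. One receives a deep cut, which accounts for the null step but moves its solution very little. The other receives a shallow cut that leads it to the next point of Lemma 5.1. The solution of the third subproblem stays fixed.

**THEOREM 5.2.** *There is an absolute constant $c>0$ with the following property. For every $N\ge11$ and $0<\varepsilon\le c$, there is a solvable normalized problem with $n=3$, and a starting point with $f(x^1)>\min f+\varepsilon$, on which Algorithm 2.1, for every $m\in(0,1]$, begins with at least*

$$c\,(1/\varepsilon)^{1-5\cdot2^{-N/8}}$$

*null steps.*

Proof. We first obtain $K$ null steps with tolerance $1$ in dimension $8l+3$, and normalize at the end. Below, $\eta>0$ is a sufficiently small absolute constant. The constants implied by $O(\cdot)$ do not depend on $\eta$, $K$ or $l$.

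(i) *The intended iterates.* With the data of Lemma 5.1, put

$$\delta=\sqrt{\eta/K},\quad \nu=3000G/\delta,\quad \sigma=30/\nu^2,\quad p_k=\delta P_k,\quad c_k=\nu\xi_k,\quad q_k=p_k-\sigma c_k,$$

and let $p_0=q_0=0$. Then $|p_k|^2\le49\eta$, $\sigma\le\eta$ and $|q_k-p_k|\le\sigma\nu\le\delta$. For distinct $j,k\ge1$,

$$\langle c_j,p_k-p_j\rangle\le-61,\qquad \langle c_j,q_k-p_j\rangle\le-31. \tag{5.1}$$

Write $x=(h,a_1,a_2)\in R^3\times R^{4l}\times R^{4l}$, and take $x^1=0$. With $e_1,e_2,e_3$ the unit vectors of $R^3$, define three *slices*

$$X_1(a)=(e_1,a,0),\qquad X_2(a)=(e_2,0,a),\qquad X_3=(e_3,0,0).$$

Let $[k]\in\{1,2\}$ be congruent to $k$ modulo 2. For $k=1,\dots,K$ we prescribe

$$y^k_{[k]}=X_{[k]}(p_k),\qquad y^k_{[k+1]}=X_{[k+1]}(q_{k-1}),\qquad y_3^k=X_3, \tag{5.2}$$

and denote their mean by $y^{k+1}$. Let $Y$ consist of all these points, their means $y^{k+1}$, and the origin.

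(ii) *The pieces that supply the cuts.* Define

$$\begin{aligned}
\theta&=2-2h_1-2h_2-5h_3,\\
R_k&=300\big(\langle p_k,a_{[k]}\rangle-\tfrac12|p_k|^2h_{[k]}\big)-\langle p_{k+1},a_{[k+1]}\rangle\\
&\qquad+\tfrac12|p_{k+1}|^2h_{[k+1]}+50\delta^2k\,(h_{[k+1]}-h_3),\\
S_k&=-3h_{[k]}+9h_3+R_k\qquad(0\le k\le K),\\
\kappa_k&=30h_{[k]}-27h_3+\langle c_k,a_{[k]}-h_{[k]}p_k\rangle,\\
D_k&=S_{k-1}+\kappa_k\qquad(1\le k\le K).
\end{aligned}$$

Note that $R_k=O(\eta)$ on $Y$. For $i=1,2$, let $\varphi_i$ be the maximum of $0$, $\theta$, the $S_k$ with $[k]=i$, and the $D_k$ with $[k]\ne i$, where $1\le k\le K$. Let $\varphi_3=0$.

The function $\kappa_j$ equals $30$ at $X_{[j]}(p_j)$ and $0$ at $X_{[j]}(q_j)$. By (5.1) and $q_0=p_1$, it is negative at all other points (5.2) of slice $[j]$. It vanishes on slice $[j+1]$ and equals $-27$ at $X_3$. Thus

$$\kappa_k(y^{k+1})=1,\qquad \kappa_j(y^{k+1})\le-9\quad(j\ne k).$$

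At $y_i^k$, $i=1,2$, we have $\theta=0$, and the pieces $S_j,D_j$ of $\varphi_i$ equal $-3+O(\eta)$. Hence

$$\varphi_i(y_i^k)=0,\qquad i=1,2,3. \tag{5.3}$$

At the origin, the only maximal piece of $\varphi_1$ and of $\varphi_2$ is $\theta$, with value $2$. At $y^{k+1}$,

$$\theta=-1,\quad S_j=2+O(\eta),\quad D_k=3+O(\eta),\quad D_j\le-7+O(\eta)\quad(j\ne k). \tag{5.4}$$

So $D_k$ is the only maximal piece of $\varphi_{[k+1]}$ there. For $j\ge1$ with $[j]=[k]$,

$$6R_j(y^{k+1})=300|p_k|^2-|q_{k-1}|^2-300|p_j-p_k|^2+|p_{j+1}-q_{k-1}|^2 .$$

If $j\ne k$, then

$$|p_{j+1}-q_{k-1}|\le|p_j-p_k|+15\delta\le16|p_j-p_k|.$$

As $16^2<300$, the only maximal piece of $\varphi_{[k]}$ at $y^{k+1}$ is $S_k$. The functions $\varphi_i$ would therefore supply the following cuts:

| Subproblem | Successive cuts |
|---|---|
| 1 | $\theta,\ D_1,\ S_2,\ D_3,\dots$ |
| 2 | $\theta,\ S_1,\ D_2,\ S_3,\dots$ |
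| 3 | $2\theta,\ S_1+D_1,\ S_2+D_2,\dots$ |

(iii) *The active cuts.* We determine which of the first $k$ cuts of subproblem $i$ are maximal at $y_i^k$. At $X_3$ we have $2\theta=-6$ and $S_j+D_j=-9+O(\eta)$, so only $2\theta$ is active.

At $X_{[j+1]}(a)$ we have

$$S_j+\tfrac12|a|^2=Q_j(a):=50\delta^2j+\tfrac12|a-p_{j+1}|^2 .$$

On both slices 1 and 2 we have $\theta+\frac12|a|^2=Q_0(a)$. Accordingly, put $\bar S_0=\theta$ and $\bar S_j=S_j$ for $j\ge1$. If $j<t$ and $a\in\{p_{t+1},q_{t+1}\}$, then

$$|a-p_{j+1}|^2\le64\delta^2(t-j),$$

so $Q_j(a)<Q_t(a)$. Together with the signs of the $\kappa_j$, this gives the following:

- At $y^k_{[k]}$, only $\bar S_{k-1}$ is active.
- At $y^k_{[k+1]}$ with $k\ge2$, exactly $\bar S_{k-2}$ and $D_{k-1}$ are active.
- At $y_2^1$, only $\theta$ is active.

Let $\tilde\ell_i^k$ be the active cut when it is unique, and $(1-\sigma)\bar S_{k-2}+\sigma D_{k-1}$ otherwise. The gradient of $\tilde\ell_i^k$ along slice $i$ is $-p_k$ if $i=[k]$, and $-q_{k-1}$ if $i=[k+1]$.

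(iv) *The blocks.* Define

$$\pi_i^k(x)=\tilde\ell_i^k(y_i^k)-\tilde\ell_i^k(x)+\langle y_i^k,y_i^k-x\rangle,\qquad f_i=\max\{\varphi_i,\pi_i^1,\dots,\pi_i^K\}.$$

By (iii), each $\pi_i^k$ vanishes on the whole of slice $i$. In view of (5.3), it is maximal in $f_i$ at $y_i^k$. Hence

$$f_i(y_i^k)=0,\qquad -y_i^k\in\partial f_i(y_i^k)+\nabla\tilde\ell_i^k. \tag{5.5}$$

We must check that the added pieces do not alter the cuts. Since $\sigma\le\eta$ and $\sigma\nu\le\sqrt\eta$, each $\tilde\ell_i^k$ agrees on $Y$, up to $O(\eta)$, with $\theta$, with some $S_j$, or with $2\theta$. Up to $O(\eta)$, we obtain the following values.

| $\tilde\ell_i^k$ | $\pi_i^k$ at the origin | $\pi_i^k$ at every trial point |
|---|---|---|
| $\theta$, $\ i=1,2$ | $-1$ | $5/3$ |
| $S_j$, $\ i=1,2$ | $1$ | $-4/3$ |
| $2\theta$, $\ i=3$ | $-9$ | $-10/3$ |

At these points $\varphi_1,\varphi_2\ge2-O(\eta)$ and $\varphi_3=0$. So $f_i=\varphi_i$ near each of them. The subgradients there are unique, and the cuts are those listed in (ii).

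(v) *The run.* We prove (5.2) by induction on $k$. Every cut occurring in $\tilde\ell_i^k$ is either the newest one or was the only active cut at the preceding iteration. Step 4 must therefore have stored it. By (5.5) and (2.3), $y_i^k$ solves subproblem $i$ with centre $0$. Moreover,

$$v_i^k\le-4+O(\eta)<-1,\qquad f(y^{k+1})=5+O(\eta)>4=f(0).$$

The method does not stop, and the step is null. This completes the induction.

The polyhedral function $f$ is nonnegative, so it attains its minimum. At $y^2/3$, every piece of $f_1$ and $f_2$ is at most $1+O(\eta)$, by (5.4) and the last table, while $f_3=0$. Thus $f(0)-\min f>1$.

(vi) *Normalization.* All pieces have gradients of norm $O(\nu)$. With $\eta$ now fixed, the sum $L$ of the Lipschitz constants satisfies

$$L^2\le CK^{1+\tau},\qquad\tau=2^{1-l},$$

for an absolute constant $C\ge1$. Replace each $f_i$ by $\varepsilon f_i(\cdot/\sqrt\varepsilon)$. This multiplies the iterates and $L$ by $\sqrt\varepsilon$, and all objective values and $v_i^k$ by $\varepsilon$. For $\varepsilon\le c:=1/(2C)$, the problem is normalized if we take

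$$K=\lfloor(C\varepsilon)^{-1/(1+\tau)}\rfloor\ge c\,(1/\varepsilon)^{1-\tau}.$$

Finally, choose $l=\lfloor(N-3)/8\rfloor$, so that $\tau\le5\cdot2^{-N/8}$, and add unused variables if necessary. ■

Fix $m<1$. Let $T(N,\varepsilon)$ be the greatest length of a series under unlimited storage, over all normalized problems with three blocks and $N$ linking variables.

**COROLLARY 5.3.** *Let $\varepsilon\to0$, with $N$ allowed to depend on $\varepsilon$. Then*

$$T(N,\varepsilon)=\begin{cases}\Theta(1/\varepsilon)&\text{if } N\ge8\log_2\log_2(1/\varepsilon),\\ o(1/\varepsilon)&\text{if } N\le\frac14\log_2\log_2(1/\varepsilon).\end{cases}$$

Proof. Put $t=\log_2(1/\varepsilon)$. In the first case, Theorem 5.2 gives

$$T\ge c\,\varepsilon^{5/t-1}=c/(32\varepsilon),$$

and Theorem 4.2 gives the matching upper bound. In the second case $\beta\ge t^{-3/4}/9$, so (4.1) yields

$$\varepsilon T\le2^{O(\log^2t)-t^{1/4}/9}\to0.\qquad■$$

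## 6. Conclusions

The finite termination theorem of [6] cannot be strengthened to a polynomial iteration bound, even for two blocks, five linking variables and unlimited storage. For normalized problems with three blocks and fixed $m<1$, unlimited storage does lower the exponent in the null step estimate $O(1/\varepsilon)$, but only by an amount exponentially small in $N$.

The lower bounds apply to Algorithm 2.1 and do not restrict other decomposition methods. The upper bounds concern one series of null steps rather than a whole run. We have not determined the least $N$ that admits an exponential example, nor whether Theorem 5.2 holds with two blocks.
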